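# CONVERGENCE RATES OF THE UNRESTARTED HZPR METHOD IN ONE-DIMENSIONAL VALLEYS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that the HZPR conjugate gradient method, with sufficient decrease and an accurate line search, is accelerated in one-dimensional valleys. With exact line searches it is the PRP+ method. Let a fixed $C^3$ function, strongly convex across one direction but possibly nonconvex, be stretched by $\sqrt\kappa$ along that direction. Suppose that its level set is bounded, that its only stationary point there is a nondegenerate minimizer, and that the line search tolerance is $O(\kappa^{-1/2})$. Then the method needs $O(\kappa^{2/3}+\sqrt\kappa\log(1/\varepsilon))$ iterations. The underlying estimate allows an arbitrary first descent direction, and in that generality the exponent $2/3$ is best possible. At a smooth minimizer whose Hessian has corank one, tolerances $O(1/k)$ give the rate $O(k^{-4})$ under fourth-order growth, and $O(k^{-2p/(p-2)})$ for convex functions of order $p$. These are the squares of the standard steepest descent rates, and they are attained. In corank two the rate can fall back to $k^{-p/(p-2)}$.

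**Key words:** *Unconstrained optimization, conjugate gradient method, rate of convergence, ill-conditioning, singular Hessian*

**Mathematics Subject Classification:** *90C30, 65K05, 90C60*

## 1 Introduction

Conjugate gradient methods are the usual low-memory remedy when steepest descent zigzags along a narrow valley. For the problem

$$\min f(x),\quad x\in R^n,$$

they generate $x_{k+1}=x_k+\alpha_kd_k$, where $d_k$ combines the gradient $g_k$ with the previous direction. Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The CG-DESCENT parameter of Hager and Zhang [9] and the descent PRP parameter of Yu, Guan and Chen [15] are

$$\beta^N_{k+1}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-2\frac{\|y_k\|^2g_{k+1}^Td_k}{(d_k^Ty_k)^2},\qquad \beta^{DPR}_{k+1}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}-\mu\frac{\|y_k\|^2g_{k+1}^Td_k}{\|g_k\|^4},$$

where $\mu>0$ is a constant. Qu, Liu and Li [13] combined them in the projected direction used by Zhang and Zhou [16]:

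$$d_k=-\Big(1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}\Big)g_k+\beta_kd_{k-1},\qquad \beta_k=\max\{0,\min\{\beta_k^N,\beta_k^{DPR}\}\}.\tag{1.1}$$

This is the HZPR method. It satisfies

$$g_k^Td_k=-\|g_k\|^2,\tag{1.2}$$

and with exact line searches it coincides with the PRP+ method [7]. It is proved in [13] that $\liminf\|g_k\|=0$. Efficiency, which was the aim of that work, is supported there by experiments only.

Theory has had little to say in favor of the speed of such methods. Cohen [2] proved $n$-step quadratic convergence with periodic restarts and a nonsingular Hessian. Without restarts, Crowder and Wolfe [3] and Powell [12] showed that convergence is in general only linear. The bounds of Das Gupta, Freund, Sun and Taylor [4] for PRP on strongly convex functions do not improve on steepest descent. Kuruzov, Dorofeev and Gasnikov [11] showed that even exact minimization over the plane of $g_k$ and $s_{k-1}$ is not accelerated on that class. Accelerated bounds have been obtained by inserting Nesterov steps [10], or by restarting on a function that is exactly quadratic near its minimizer [6].

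In this paper we show that the unmodified direction (1.1) is accelerated in a valley with one flat direction, and need not be when there are two. We use sufficient decrease and a line search tolerance $\sigma_k$, defined in (2.2). To gain a power over steepest descent we need tolerances much smaller than those in the experiments of [13]. The results are as follows.

1. Let $f(t,z)=F(t/\sqrt\kappa,z)$, where $t\in R$ and $F$ is a fixed $C^3$ function, strongly convex in $z$. Suppose its level set is bounded and contains a single stationary point, which is nondegenerate. If $\sigma_k=O(\kappa^{-1/2})$, then $O(\kappa^{2/3}+\sqrt\kappa\log(1/\varepsilon))$ iterations give accuracy $\varepsilon$ (Theorem 2.7). Steepest descent can need order $\kappa\log(1/\varepsilon)$. The exponent $2/3$ is sharp in the underlying Theorem 2.6, which allows any $d_0$ satisfying (1.2).
2. Suppose that the iterates converge to a minimizer of a $C^\infty$ function at which the Hessian has rank $n-1$, and that $\sigma_k=O(1/k)$. The error in $f$ is $O(k^{-4})$ under fourth-order growth. It is $O(k^{-2p/(p-2)})$ if $f$ is convex and grows with order $p$ along the null direction (Theorem 2.8).
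3. These last rates are attained in three variables from open sets of starting points. When the Hessian has rank $n-2$, the error can be of exact order $k^{-p/(p-2)}$, the standard steepest descent rate (Theorem 3.4).

For convex functions, $k^{-2p/(p-2)}$ is the rate of Nesterov's method with scheduled restarts [14]. A specially designed method using Polyak steps is faster still under fourth-order growth [5]. To our knowledge, accelerated bounds of the kinds in 1 and 2 have not been published for an unrestarted method of PRP type.

Section 2 contains the algorithm and the upper bounds. Section 3 contains the examples.

## 2 Algorithm and Convergence Analysis

Fix $\delta\in(0,1/2)$ and tolerances $0\le\sigma_k\le\bar\sigma$. The constant $\bar\sigma\in(0,1/2]$ depends only on $\mu$ and is chosen after Lemma 2.2.

**Algorithm 2.1** (HZPR method with an accurate line search).

**Step 0:** Given $x_0$, set $d_0=-g_0$ and $k=0$. Stop whenever a zero gradient is found.

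**Step 1:** Find $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{2.1}$$

$$|g_{k+1}^Td_k|\le\sigma_k\min\{\|g_k\|^2,\|g_{k+1}\|^2\}.\tag{2.2}$$

**Step 2:** Compute $d_{k+1}$ from (1.1), increase $k$ by one and return to Step 1.

The first stationary point on the search ray satisfies (2.2) with $\sigma_k=0$. It also satisfies (2.1) for a fixed small $\delta$ in the following cases.

- If $f$ is a polynomial of degree $m$, Markov's inequality allows $\delta\le m^{-2}$.
- If $f$ becomes, after a linear change of variables, a function with Hessian between $I$ and $LI$, we may take $\delta\le1/(2L)$.
- Suppose $f$ is $C^\infty$ and $f(x)-f(x^*)\ge c\|x-x^*\|^p$. On a short segment of length $\ell$ near $x^*$, let $a_j$ be the Taylor coefficients in arc length. By compactness $\max_{1\le j\le p}|a_j|$ is bounded below, so the remainder $O(\ell^{p+1})$ is small relative to $\sum_{j=1}^p|a_j|\ell^j$. By equivalence of norms on polynomials, the oscillation of $f$ is at least a constant times $|a_1|\ell$. On a decreasing segment this is (2.1).

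We use orthonormal coordinates $x=(t,z)\in R\times R^{n-1}$. Let $\kappa\ge1$ and $\nu=\kappa^{-1/2}$. For $v=(v^t,v^z)$ write $\hat v=(\nu v^t,v^z)$.

**Assumption (A).** We have $f(x)=F(\hat x)$. There are constants $K\ge1$ and $M\in[0,K]$, and a convex set $\Omega$ of diameter at most $K$, with the following properties.

(H1) $F$ is $C^3$, and its first three derivatives have norm at most $K$ on $\Omega$.

(H2) $F_{zz}\succeq I/K$ and $\|F_{zzz}\|\le M$ on $\Omega$.

(H3) $\hat x_0,\dots,\hat x_N\in\Omega$. For $k<N$ we have $\|\nabla F(\hat x_k)\|\ge1/K$ and $\sigma_k\le\sigma\le\bar\sigma$.

Thus $N$ counts iterations made before the gradient is small in the well-scaled variables. Up to and including Theorem 2.6, $d_0$ may be any vector satisfying (1.2), so the results apply to any part of a run. The letters $c,C$ denote positive constants depending only on $K,\delta,\mu$.

Put

$$G_k=\|g_k\|^2,\quad D_k=\frac{d_k}{G_k},\quad \Delta_k=\alpha_kG_k,\quad r_k=g_{k+1}^TD_k,\quad \tau_k=\frac{\beta_{k+1}G_k}{G_{k+1}},\quad \rho_k=\frac{\|d_k\|}{\|g_k\|}\ge1,$$

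with $\rho_N=1$ if $g_N=0$. Let $A_k$ be the mean Hessian of $f$ on the $k$th step, so that $y_k=A_ks_k$. For $k<N$, (1.2), (2.1) and Assumption (A) give

$$g_k^TD_k=-1,\quad s_k=\Delta_kD_k,\quad \Delta_kD_k^TA_kD_k=1+r_k,\quad \sum_{k<N}\Delta_k\le C,\tag{2.3}$$

$$|u^TA_kv|\le K\|\hat u\|\|\hat v\|,\qquad \|y_k\|\le K\|\hat s_k\|,\qquad \|g_k\|\ge\nu/K.\tag{2.4}$$

Formula (1.1) becomes

$$D_{k+1}=\tau_kD_k-(1+\tau_kr_k)\frac{g_{k+1}}{G_{k+1}},\tag{2.5}$$

and hence

$$\|D_{k+1}\|^2=\frac1{G_{k+1}}+\tau_k^2\Big(\|D_k\|^2-\frac{r_k^2}{G_{k+1}}\Big),\tag{2.6}$$

where the bracket is nonnegative. For $\tau_k=1$ and $r_k=0$ this is the familiar recursion of the Fletcher–Reeves method; see [1]. We will show that in a valley $\|D_k\|^2$ is bounded by $C\kappa$, and yet grows almost as that recursion prescribes.

The first lemma contains all that we need to know about $\beta_k$.

**Lemma 2.2.** *Suppose $g_{k+1}\ne0$ and (2.2) holds with $\sigma_k\le\sigma\le1/2$. Let $q_k=\|y_k\|/\|g_{k+1}\|$. Then, with $C$ depending only on $\mu$,*

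$$0\le\tau_k\le Cq_k,\qquad \tau_k|r_k|\le C\sigma,\qquad \tau_k|y_k^TD_{k+1}|\le C\sigma q_k^2,\qquad \tau_k\ge1-\frac{g_{k+1}^Tg_k}{G_{k+1}}-C\sigma.$$

*Proof.* Drop the index $k$ and put $b=g_{k+1}^Ty_k/G_{k+1}$, so that $|b|\le q$. Then

$$\tau=\max\Big\{0,\min\Big\{\frac b{1+r}-\frac{2q^2r}{(1+r)^2},\ b-\mu q^2r\Big\}\Big\}.$$

Since $q\le2\max\{1,\|g_k\|/\|g_{k+1}\|\}$, (2.2) gives $|r|\le\sigma$, $|r|q\le2\sigma$ and $|r|q^2\le4\sigma$. Hence $\tau=\max\{0,b+\theta\}$, where

$$|\theta|\le C|r|(q+q^2)\le C\sigma\min\{1,q\}.$$

This proves the first, second and fourth assertions. If $\tau>0$, then (2.5) gives $y_k^TD_{k+1}=\theta+\tau r(1-b)$, whose modulus is at most $C\sigma q$. The third assertion follows. □

We fix $\bar\sigma$ so that $\tau_k|r_k|\le1/2$ whenever $\sigma\le\bar\sigma$.

Let $c_0=1/(11K^3)$. Call an index $k\in\{1,\dots,N-1\}$ *low* if $\|g_k\|\le c_0$, and *high* otherwise. A *run* is a maximal set of consecutive indices of one kind. Put $W_k=\nu^2\|D_k\|^2$.

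**Lemma 2.3.** *Suppose Assumption (A) holds. For every low index $k$:*

*(a) $\|\hat s_j\|^2\le C\Delta_j$ for $j=k-1,k$.*

*(b) $\tau_{k-1}\|\hat D_{k-1}\|+\|\hat D_k\|\le C/\|g_k\|$ and $G_k\le C\Delta_k$.*

*(c) $W_k\le C$. If $k+1$ is also low, then $W_k\le CG_{k+1}/(G_k+G_{k+1})$.*

*Moreover, there are at most $C$ runs.*

*Proof.* At $\hat x_k$ we have $\|F_z\|\le\|g_k\|\le c_0$. By (H3), the derivative of $F$ in its first variable has modulus at least $1/(2K)$. Therefore

$$|\nu v^t|\le2K\big(|g_k^Tv|+\|g_k\|\|v^z\|\big)\quad\text{for all }v.\tag{2.7}$$

This is the step that requires $t$ to be a single variable.

By (H1) and (H2), $v^TA_jv\ge\|v^z\|^2/(2K)-3K^3|\nu v^t|^2$. With (2.7) this gives

$$\|\hat v\|^2\le2Kv^TA_jv+56K^6\big((g_k^Tv)^2+c_0^2\|\hat v\|^2\big).$$

The last term can be absorbed, because $56K^6c_0^2<1/2$. For $j=k-1,k$ we have $s_j^TA_js_j=(1+r_j)\Delta_j$ and $|g_k^Ts_j|\le\Delta_j\le C$. Taking $v=s_j$ proves (a).

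By Lemma 2.2, (2.4) and (a),

$$\tau_{k-1}\|\hat D_{k-1}\|\le\frac{C\|\hat s_{k-1}\|^2}{\|g_k\|\Delta_{k-1}}\le\frac C{\|g_k\|}.$$

By (2.5), $\|\hat D_k\|$ obeys the same bound. Then (2.3) gives $1/2\le K\Delta_k\|\hat D_k\|^2\le C\Delta_k/G_k$, which proves (b).

By (2.7) and (b), $|\nu D_k^t|\le C$. Also $\nu\|D_k^z\|\le C\nu/\|g_k\|\le C$, so $W_k\le C$. If $k+1$ is low, apply (2.7) at $k+1$. Using $|r_k|\le\|g_{k+1}\|/\|g_k\|$ and $\nu\le K\|g_{k+1}\|$, we obtain

$$|\nu D_k^t|+\nu\|D_k^z\|\le C\|g_{k+1}\|/\|g_k\|.$$

Together with $W_k\le C$, this proves (c).

Finally, if $k$ is low and $k+1$ is high, then $c_0<\|g_k\|+\|y_k\|\le C\sqrt{\Delta_k}$. By (2.3) this happens at most $C$ times. □

The factor $\tau_k$ can be far from one when the gradient drops sharply. Part (c) shows that $W_k$ is then already small, so little is lost. The next lemma makes this precise.

**Lemma 2.4.** *Suppose Assumption (A) holds and $k,k+1$ are low. With $E_k=\Delta_{k-1}+\Delta_k$,*

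$$W_{k+1}\ge W_k+\frac{\nu^2}{2G_{k+1}}-C\big(\sigma+E_k+M\sqrt{E_k}\big).\tag{2.8}$$

*Proof.* Let $\epsilon_k=|g_{k+1}^Tg_k|/(G_k+G_{k+1})\le1/2$. In (2.6) replace $\tau_k$ by $\tau'=\min\{\tau_k,1\}$, and use $\tau'^2\ge1-2(1-\tau')$ and $r_k^2\le1/4$. Lemmas 2.2 and 2.3(c) give

$$W_{k+1}\ge W_k+\frac{\nu^2}{2G_{k+1}}-C(\sigma+\epsilon_k).$$

It remains to prove

$$\epsilon_k\le C\big(\sigma+E_k+M\sqrt{E_k}\big).\tag{2.9}$$

We may assume that $\Delta_k$ is below a small constant, since otherwise (2.9) is trivial. Lemma 2.3 gives $|\nu s_k^t|\le C\Delta_k$ and $\|\hat s_k\|\le C\sqrt{\Delta_k}$. Hence

$$\tfrac12\Delta_k\le y_k^Ts_k\le K\|\hat s_k\||\nu s_k^t|+\|y_k\|\|s_k^z\|\le C\Delta_k^{3/2}+C\|y_k\|\sqrt{\Delta_k}.$$

For small $\Delta_k$ it follows that

$$\Delta_k\le C(G_k+G_{k+1}).\tag{2.10}$$

Put $u=\tau_{k-1}D_{k-1}$. Take the inner product of (2.5), at index $k-1$, with $g_{k+1}=g_k+A_ks_k$:

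$$(1+\tau_{k-1}r_{k-1})\frac{g_{k+1}^Tg_k}{G_k}=\tau_{k-1}r_{k-1}-r_k+u^TA_{k-1}s_k+u^T(A_k-A_{k-1})s_k.\tag{2.11}$$

The first two terms on the right are $O(\sigma)$. By Lemmas 2.2 and 2.3(a),

$$|u^TA_{k-1}s_k|=\frac{\Delta_k}{\Delta_{k-1}}\tau_{k-1}|y_{k-1}^TD_k|\le C\sigma\frac{\Delta_k\|y_{k-1}\|^2}{\Delta_{k-1}G_k}\le C\sigma\frac{\Delta_k}{G_k}.$$

For the last term, put $w=s_{k-1}+s_k$ and write

$$A_k-A_{k-1}=\int_0^1\big[\nabla^2f(x_k+\theta s_k)-\nabla^2f(x_k-\theta s_{k-1})\big]\,d\theta.$$

The modulus of that term is therefore at most $\sup_\Omega|\nabla^3F[\hat u,\hat s_k,\hat w]|$. Lemma 2.3 and (2.7) give

$$\|\hat u\|\le C/\|g_k\|,\qquad |\nu u^t|\le C,\qquad \|\hat w\|\le C\sqrt{E_k},\qquad |\nu w^t|\le CE_k.$$

Separating the pure $z$ part of the third derivative from the parts containing a $t$ component, we get

$$|u^T(A_k-A_{k-1})s_k|\le CE_k+C\frac{\sqrt{\Delta_k}}{\|g_k\|}\big(M\sqrt{E_k}+E_k\big).$$

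Now multiply (2.11) by $G_k/(G_k+G_{k+1})$. Using (2.10) and $1+\tau_{k-1}r_{k-1}\ge1/2$, we obtain (2.9). □

For the high indices we use a quantitative form of the argument of Gilbert and Nocedal [7], which is also the basis of the convergence proof in [13].

**Lemma 2.5.** *Suppose Assumption (A) holds, and let $N_h$ be the number of high indices. Then*

$$N_h+\log_2(\rho_N/\rho_0)\le C\sqrt\kappa.$$

*Proof.* By (2.6) and Lemma 2.2, every $k<N$ satisfies

$$\rho_{k+1}\le1+C\|y_k\|\|D_k\|.\tag{2.12}$$

For a high index, (2.12) and (2.3) give

$$\rho_{k+1}\le1+C_1\|s_k\|\rho_k,\qquad \Delta_k\ge c_0\|s_k\|/\rho_k,\qquad \Delta_k\ge c/\rho_k^2.$$

If $\rho_k\ge4$ and $C_1\|s_k\|\le1/4$, then $\rho_{k+1}\le\rho_k/2$. Otherwise $1/\rho_k\le C\Delta_k$ and $1\le C(\|s_k\|+\Delta_k)$. In both cases

$$\frac1{\rho_k}\le C\Delta_k+\frac1{2\rho_{k+1}},\qquad 1+\log_2\frac{\rho_{k+1}}{\rho_k}\le C(\|s_k\|+\Delta_k).\tag{2.13}$$

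Consider a high run $a,\dots,b$. The first inequality gives $\sum_{k=a}^b1/\rho_k\le C$. Let $u_k=d_k/\|d_k\|$. By (2.5), $u_{k+1}$ is within $3/(2\rho_{k+1})$ of a nonnegative multiple of $u_k$, so $\|u_{k+1}-u_k\|\le3/\rho_{k+1}$. The iterates lie in a set of diameter at most $K/\nu$. Summation by parts yields

$$\sum_{k=a}^b\|s_k\|=u_b^T(x_{b+1}-x_a)-\sum_{k=a}^{b-1}(u_{k+1}-u_k)^T(x_{k+1}-x_a)\le C/\nu.$$

By (2.13), the length of the run plus $\log_2(\rho_{b+1}/\rho_a)$ is at most $C/\nu$.

For a low run $a,\dots,b$, (2.12) and Lemma 2.3(c) give $\rho_{b+1}/\rho_a\le C/\nu$. Similarly, (2.12) and (2.4) give $\rho_1/\rho_0\le C/\nu$. Adding over the at most $C$ runs completes the proof. □

We can now prove the main estimate. Its constant does not depend on the dimension.

**Theorem 2.6.** *Suppose Assumption (A) holds and $d_0$ satisfies (1.2). Then*

$$N+\log_2(\rho_N/\rho_0)\le C\big(\sqrt\kappa+(M\kappa)^{2/3}+\sigma\kappa\big).\tag{2.14}$$

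*If $d_0=-g_0$, the logarithm is nonnegative and may be dropped.*

*Proof.* Let $N_l$ be the number of low indices. Sum (2.8) over each low run. At its first index use $W_k\ge\nu^2/G_k$, and at its last use $W_k\le C$. Since there are at most $C$ runs and $\sum E_k\le C$,

$$\nu^2\sum_{k\text{ low}}\frac1{G_k}\le C\big(1+\sigma N_l+M\sqrt{N_l}\big).$$

Lemma 2.3(b) gives $\sum_{k\text{ low}}G_k\le C$. By the Cauchy–Schwarz inequality,

$$N_l^2\le C\kappa\big(1+\sigma N_l+M\sqrt{N_l}\big).$$

Hence $N_l\le C(\sqrt\kappa+\sigma\kappa+(M\kappa)^{2/3})$. Now use Lemma 2.5 and $N\le1+N_l+N_h$. □

To obtain rates of convergence we rescale near the minimizer. From here on, constants may depend on the fixed function $F$ and on its initial level. Place the minimizer at the origin with value zero. Suppose that, for an even $p\ge2$,

$$c(T^p+\|z\|^2)\le F(T,z)\le C(T^p+\|z\|^2)\tag{2.15}$$

near the origin. We take $F$ to be $C^3$ if $p=2$ and $C^\infty$ otherwise. Define

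$$F_h(T,z)=h^{-1}F(h^{1/p}T,h^{1/2}z).$$

Give $T$ weight $1/p$ and $z$ weight $1/2$. By (2.15), $F$ has no Taylor terms of weight below one. As $h\to0$, $F_h$ therefore converges in $C^3$ on bounded sets to

$$F_0=aT^p+T^{p/2}b^Tz+\tfrac12z^TAz,\tag{2.16}$$

and $(F_h)_{zzz}=O(\sqrt h)$. The polynomial $F_0$ is positive away from the origin. So $A\succ0$, and by Euler's identity $F_0$ has no other stationary point.

Algorithm 2.1 and the numbers $\rho_k$ are invariant under multiplication of $x$ and $f$ by positive constants. Moreover,

$$h^{-1}f(\sqrt h\,x)=F_h(t/\sqrt{\kappa_h},z),\qquad \kappa_h=\kappa h^{2/p-1}.$$

Consider consecutive steps near the origin that start from points with $h/2<f\le h$. For all small $h$ they satisfy Assumption (A), with a fixed ball $\Omega$, a fixed $K$, and $M=O(\sqrt h)$. For these steps the right side of (2.14) is

$$C\big(\sqrt{\kappa_h}+(\sqrt h\,\kappa_h)^{2/3}+\sigma\kappa_h\big).\tag{2.17}$$

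**Theorem 2.7.** *Let $F\in C^3(R^n)$ have a bounded level set $\mathcal L=\{F\le\ell\}$, with $F_{zz}\succ0$ on its convex hull. Suppose the only stationary point in $\mathcal L$ is a minimizer with positive definite Hessian. Apply Algorithm 2.1 to $f(t,z)=F(t/\sqrt\kappa,z)$, with $\hat x_0\in\mathcal L$ and $\sigma_k\le\sigma$. For all $\kappa\ge1$ and $0<\varepsilon\le1/2$, it reaches $f(x_k)-\min f\le\varepsilon$ within*

$$C\big(\kappa^{2/3}+(\sqrt\kappa+\sigma\kappa)\log(1/\varepsilon)\big)$$

*iterations, where $C$ depends only on $F,\ell,\delta,\mu$.*

*Proof.* Condition (2.15) holds with $p=2$, so $\kappa_h=\kappa$. Fix a small $h_0$. The steps starting from points with $f>h_0$ satisfy Assumption (A) on the convex hull of $\mathcal L$. They contribute $C(\kappa^{2/3}+\sigma\kappa)$ to (2.14).

For the remaining steps, add (2.17) over $h=2^{-j}h_0\ge\varepsilon$. The middle terms form a geometric series with sum $O(\kappa^{2/3})$. The logarithms in (2.14) telescope to a nonnegative number, because $\rho_0=1$. □

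The hypotheses hold for every strongly convex $C^3$ function $F$, and also for nonconvex functions such as Rosenbrock's. We turn to singular minimizers.

**Theorem 2.8.** *Suppose Algorithm 2.1 generates an infinite sequence converging to a local minimizer $x^*$. Suppose $f$ is $C^\infty$ near $x^*$ and $\nabla^2f(x^*)$ has rank $n-1$. Assume one of the following near $x^*$:*

*(i) $f(x)-f(x^*)\ge c\|x-x^*\|^4$, in which case put $p=4$;*

*(ii) $f$ is convex, and $f-f(x^*)$ vanishes to finite order $p$ along the null direction of the Hessian.*

*If $\sigma_k=O(k^{-\theta})$ with $0<\theta\le1$, then*

$$f(x_k)-f(x^*)=O\big(k^{-(1+\theta)p/(p-2)}\big).$$

*In particular, exact line searches or $\sigma_k=O(1/k)$ give the rate $O(k^{-2p/(p-2)})$.*

*Proof.* Take $x^*=0$, $f(0)=0$, $F=f$ and $\kappa=1$, with the $t$-axis along the null direction. We first verify (2.15).

In case (i), the Taylor expansion has no terms in $t^2$, $tz$ or $t^3$. So the limit (2.16) exists, with $A\succ0$, and the growth condition gives $F_0\ge cT^4$.

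In case (ii), $p$ is even and $p\ge4$. The inequality $f(t,z)\le\frac12f(2t,0)+\frac12f(0,2z)$ gives the upper bound in (2.15). So (2.16) exists, with $a>0$ and $A\succ0$. The limit is convex, and $\partial_T^2F_0\ge0$ for all $z$ forces $b=0$.

In both cases $F_0$ is positive away from the origin, and (2.15) follows.

Now let $k$ be large, and put $\varepsilon=f(x_k)$ and $m=\lfloor k/2\rfloor$. The middle term of (2.17) equals $(h^{1/p}\sqrt{\kappa_h})^{2/3}$, which is at most $\sqrt{\kappa_h}$. The numbers $\kappa_h$ grow geometrically as $h$ is halved. Summing Lemma 2.5 over the dyadic levels from a fixed index up to $m$ gives $\log_2\rho_m=O(\sqrt{\kappa_\varepsilon})$. Summing (2.17) from $m$ to $k$ then gives

$$k/2=O\big(\sqrt{\kappa_\varepsilon}+k^{-\theta}\kappa_\varepsilon\big).$$

Since $\theta\le1$, it follows that $k^{1+\theta}=O(\kappa_\varepsilon)=O(\varepsilon^{-(p-2)/p})$. □

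## 3 Examples

All line searches in this section are exact, so $r_k=0$ and

$$\tau_k=\max\{0,\,1-g_{k+1}^Tg_k/G_{k+1}\}.$$

The examples are rotating orbits, in the spirit of the quadratic example in [3] and the cycles in [8]. In the first, a cubic term resonates with the oscillation across the valley.

**Theorem 3.1.** *The term $(M\kappa)^{2/3}$ in (2.14) is attained. For an absolute $K$, every sufficiently small $M>0$ and all sufficiently large $M\kappa$, there are $F$ on $R^5$, $x_0$ and $d_0$ satisfying (1.2) such that Assumption (A) holds with $\sigma=0$, $\rho_N=\rho_0$ and $N\ge c(M\kappa)^{2/3}$.*

*Proof.* Identify $R^4$ with $\mathbb C^2$. Let $\theta_1=2\pi/3$ and $\theta_2=\pi/3$. For small $a>0$ and $0<M'\le1$, put $\eta=M'a$ and

$$m_j=(2-\eta)(1-\cos\theta_j)-i\eta\sin\theta_j.$$

Determine $b,\nu>0$ from

$$\nu^2/\eta=(\tfrac92-3\eta)a^2+(\tfrac12-\eta)b^2,\tag{3.1}$$

$$\nu^2-\tfrac12|m_1|^2a^2+\tfrac12|m_2|^2b^2=\eta\big(\nu^2+|m_1|^2a^2+|m_2|^2b^2\big).\tag{3.2}$$

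This system is linear in $\nu^2/(\eta a^2)$ and $b^2/a^2$, and it is nonsingular at $\eta=0$. Both unknowns equal $9+O(\eta)$.

Define

$$F(T,z_1,z_2)=T+\tfrac12\sum_j(\operatorname{Re}m_j)|z_j|^2+c_1\operatorname{Im}z_1^3+c_2\operatorname{Im}(z_2^2\bar z_1),$$

where $2c_2a=\operatorname{Im}m_2$ and $3c_1a-c_2b^2/a=\operatorname{Im}m_1$. Then $c_1,c_2=O(M')$, and the $z$-gradient at $(a,b)$ is $(m_1a,m_2b)$. The function is invariant under $(z_1,z_2)\mapsto(e^{i\theta_1}z_1,e^{i\theta_2}z_2)$. So at the points

$$x_k=(-k\nu/\eta,\ ae^{ik\theta_1},\ be^{ik\theta_2})$$

the gradient of $f$ is $g_k=(\nu,\ m_1ae^{ik\theta_1},\ m_2be^{ik\theta_2})$.

By the choice of $m_j$, we have $s_k=-g_k+(1-\eta)s_{k-1}$. Equation (3.1) says that $g_{k+1}^Ts_k=0$. Equation (3.2) says that $g_{k+1}^Tg_k=\eta G_k$, so $\beta_k=1-\eta$. Hence this is an HZPR orbit with $d_k=s_k$ and constant $\rho_k$. Each step decreases $f$ by $\nu^2/\eta\sim9a^2$, while $G_k\sim18a^2$. Thus (2.1) holds for small $a$.

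Let $\Omega$ be the product of $[-1,0]$ and a small fixed ball, and take $M'$ to be a small constant times $M$. Then Assumption (A) holds with $N=\lfloor\eta/\nu^2\rfloor\asymp a^{-2}$. Since $M\kappa=M/\nu^2\asymp a^{-3}$, the result follows. □

The next lemma describes an attracting regime at a minimizer of corank one. In it, the flat variable supplies asymptotically half of the directional derivative.

**Lemma 3.2.** *Let $p\ge4$ be even and $f=t^p/p+\|z\|^2/2$, with $z\in R^2$. For a nonempty open set of pairs $(x_0,d_0)$ satisfying (1.2), with $d_0\ne-g_0$,*

$$f(x_k)\sim\frac1p\Big(\frac{2(p-1)}{(p-2)^2k^2}\Big)^{p/(p-2)}.\tag{3.3}$$

*Proof.* We omit the index $k$ and write $+$ for $k+1$. Put

$$\gamma=t^{p-1},\quad \lambda=(p-1)t^{p-2},\quad P=-D^t,\quad B=\|D^z\|^2,\quad J=\det(z,D^z).$$

We have $z^TD^z=P\gamma-1$, $z_+^TD^z=P\gamma_+$ and $\det(z_+,D^z)=J$. Together with (2.5), these give

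$$\begin{gathered}B\|z\|^2=(1-P\gamma)^2+J^2,\quad B\|z_+\|^2=P^2\gamma_+^2+J^2,\quad Bz^Tz_+=J^2-(1-P\gamma)P\gamma_+,\\ B\Delta=1-P(\gamma-\gamma_+),\quad J_+=\tau J,\quad P_+=\tau P+\gamma_+/G_+.\end{gathered}\tag{3.4}$$

Let $c_p=4(p-2)/(p-1)$ and

$$\omega=\lambda^{1/4},\quad u=P\gamma-\tfrac12,\quad U=\frac{\gamma^2}{2\|z\|^2},\quad V=\frac\lambda{8U},\quad H=\tfrac14-J^2.$$

Call an index *admissible* if $t>0$ is small, $|u|\le2\omega$ and $U,V,|H|\le4\omega^2$. Then $U,V\asymp\omega^2$, and $\Delta\le1/B$ because $P>0$. Expanding (3.4), with $t_+=t-\Delta P$, gives

$$\frac{t_+}t=1-\frac{4V}{p-1}+O(\omega^3),\quad \frac{\lambda_+}\lambda=1-c_pV+O(\omega^3),\quad \frac{V_+}V=1+4u+O(\omega^2).\tag{3.5}$$

It also gives $P(\gamma-\gamma_+)=2V+O(\omega^3)$ and

$$-Bg^Tg_+=H-u^2-U-V+O(\omega^3).\tag{3.6}$$

Since $BG_+=\frac12+O(\omega)$, we have $\tau=1+O(\omega^2)>0$.

Suppose both $k-1$ and $k$ are admissible. Only the last term of the identity (2.11) is nonzero, so

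$$-g_{k+1}^Tg_k/G_k=\tau_{k-1}P_{k-1}(t_k-t_{k+1})\cdot\tfrac12\gamma''(\xi)(t_{k-1}-t_{k+1})$$

for some $\xi\in(t_{k+1},t_{k-1})$. By (3.5), $\tau=1+2c_pV^2+O(\omega^5)$. Then (3.4) and (3.6) yield

$$H_+=H-c_pV^2+O(\omega^5),\quad u_+=u+2(U-V)+O(\omega^3),\quad H=u^2+U+V+O(\omega^3).\tag{3.7}$$

Put $X=H/\sqrt{\lambda/2}$. Since $U+V\ge\sqrt{\lambda/2}$, we have $X\ge1-O(\omega)$. Define

$$\Lambda=\log X-\frac{c_pu}{24}-\frac{c_puV}{6H}=\log X+O(\omega).$$

By (3.5) and (3.7), the increments of $\log X$, $u$ and $uV/H$ are, up to $O(\omega^3)$,

$$c_p\Big(\frac V2-\frac{V^2}H\Big),\qquad 2(U-V),\qquad 4V-\frac{6V^2+2UV}H.$$

Therefore

$$\Lambda_+-\Lambda=-\frac{c_p}{12}\Big(U+V-\frac{4UV}H\Big)+O(\omega^3)\le-\frac{c_p}{12}\sqrt{\frac\lambda2}\Big(1-\frac1X\Big)+O(\omega^3).\tag{3.8}$$

In particular $\Lambda_+-\Lambda\le O(\omega^3)$. Also $\omega-\omega_+\asymp\omega^3$, so these errors sum to $O(\omega_0)$.

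Start with small $t_0>0$, $u_0=0$, $U_0=V_0$ and $H_0=2V_0$. Then $J_0\ne0$, so $d_0\ne-g_0$. By (3.6), $\tau_0=1+O(\omega_0^3)$. Hence the indices $0$ and $1$ are admissible with strict inequalities, and $X_1<2$. These properties persist on a neighborhood of the initial pair.

If $0,\dots,k$ are admissible, (3.8) gives $X_k,X_{k+1}\le3$. Then (3.7) and (3.5) show that $k+1$ is admissible. By induction, every index is admissible.

By (3.8), $\Lambda_k$ converges, and hence so does $X_k$. By (3.5), $\omega_k^{-2}$ has increments of order one, so $\sum\sqrt{\lambda_k}=\infty$. Thus (3.8) forces $X_k\to1$, and so $V_k\sim\sqrt{\lambda_k/8}$. Now (3.5) gives $\lambda_k\sim32/(c_pk)^2$. Since $\|z_k\|^2\asymp\gamma_k^2/\omega_k^2=o(t_k^p)$, this is (3.3). □

With two flat variables, the iterates can circle the minimizer in the flat plane.

**Lemma 3.3.** *Let $p\ge4$ be even and $f=\|w\|^p/p+z^2/2$, with $w\in R^2$ and $z\in R$. For some $(x_0,d_0)$ satisfying (1.2), with $d_0\ne-g_0$,*

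$$f(x_k)\sim\frac1p\big(4(p-2)k\big)^{-p/(p-2)}.\tag{3.9}$$

*Proof.* Put

$$\lambda=\|w\|^{p-2},\quad \gamma=\lambda\|w\|,\quad \eta=z/\gamma,\quad e=d^z/\gamma,\quad m=\lambda\|d^w\|^2/\gamma^2.$$

By (1.2), the number $b=\lambda w^Td^w/\gamma^2$ equals $-1-\eta^2-\eta e$. All values with $\lambda>0$ and $m\ge\lambda b^2$ occur.

For a step length $\alpha$, let

$$Q=1+\lambda(2\alpha b+\alpha^2m),\quad Q_1=Q^{(p-2)/2},\quad Q_2=Q^{(p-1)/2},\quad \zeta=\eta+\alpha e.$$

Then $\|w_+\|^2=Q\|w\|^2$. The exact step and the untruncated parameter satisfy

$$\zeta e+Q_1(b+\alpha m)=0,\qquad (1+\eta^2)\beta=\zeta^2+Q_2^2-\eta\zeta-Q_1(1+\alpha\lambda b).$$

Apply the symmetry $z\mapsto-z$ after each step. As long as $\beta>0$, the iteration is

$$\lambda_+=Q_1\lambda,\quad \eta_+=-\frac\zeta{Q_2},\quad e_+=\frac{\zeta-\beta e}{Q_2},\quad m_+=\frac{Q_1}{Q_2^2}\big(\lambda Q_2^2-2\lambda\beta Q_1(b+\alpha m)+\beta^2m\big).$$

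At $\lambda=0$, with $S=e^2+m$, it reduces to

$$\eta_+=-\eta-(1+\eta^2)e/S,\qquad e_+=-\eta_+m/S,\qquad m_+=\eta_+^2e^2m/S^2.\tag{3.10}$$

This map fixes $v^*=(\eta,e,m)=(1,-\frac12,\frac14)$, where $\alpha=4$ and $\beta=1$. By the implicit function theorem the full iteration is smooth near $(0,v^*)$. It has the form $\lambda_+=\lambda-a(\lambda,v)\lambda^2$, with $a(0,v^*)=a_0=4(p-2)$.

The image of (3.10) lies in the surface $S=-\eta e$. On that surface, with $q=-e/\eta$, the map is $(\eta,q)\mapsto(1/\eta,1-q)$. Its derivative $L$ at $v^*$ therefore satisfies $L^2=-L$. Split vectors as $\xi=\xi'+\xi''$, with $L\xi'=0$ and $L\xi''=-\xi''$, and use the norm $\max\{\|\xi'\|,\|\xi''\|\}$.

Since $I-L$ is invertible, we can match Taylor coefficients successively. For each $j\ge2$ this gives a polynomial curve $v=\chi(\lambda)$ through $v^*$ that is invariant up to $O(\lambda^{j+2})$. Write $v=\chi(\lambda)+\lambda^j\xi$. For $\xi$ in the unit ball and $0<\lambda\le\lambda_0(j)$, the iteration becomes

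$$(\lambda_+/\lambda)^j\xi_+=L\xi+R(\lambda,\xi),\qquad \|R\|\le C_*\lambda.$$

The constant $C_*$ can be taken independent of $j$, because $\chi'(0)$ is. Fix $j\ge2C_*/a_0$, and take $\lambda_0$ so small that $\frac12\le(\lambda_+/\lambda)^j\le1-C_*\lambda$.

Given a sequence $(\xi_k)$ in the unit ball, compute $\lambda_k$ forward from $\lambda_0$. Define a new sequence by $\tilde\xi_0'=0$ and

$$\tilde\xi_{k+1}'=(\lambda_k/\lambda_{k+1})^jR'(\lambda_k,\xi_k),\qquad \tilde\xi_k''=R''(\lambda_k,\xi_k)-(\lambda_{k+1}/\lambda_k)^j\xi_{k+1}'',$$

where primes denote the two components. This maps the product of the unit balls continuously into itself. By the Schauder–Tychonoff theorem it has a fixed point, which is an orbit of the iteration.

Along this orbit $v_k\to v^*$ and $1/\lambda_{k+1}-1/\lambda_k\to a_0$. Also $z_k^2=o(\|w_k\|^p)$, which gives (3.9). Finally $m_0\ne\lambda_0$, so $d_0\ne-g_0$. □

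Both orbits can be reached from the standard start.

**Theorem 3.4.** *For each even $p\ge4$ there are coercive $C^\infty$ functions $f_1,f_2$ on $R^3$ that equal the polynomials of Lemmas 3.2 and 3.3, respectively, near their minimizer. Apply Algorithm 2.1 with $d_0=-g_0$, exact line minimization and $\delta<p^{-2}$. Then (3.3) holds for $f_1$ on a nonempty open set of starting points, and (3.9) holds for $f_2$ at some starting point.*

*Proof.* Let $\phi$ be either polynomial. Relabel an initial pair from the corresponding lemma as $(x_1,d_1)$. Then $v=d_1+g_1$ is nonzero and orthogonal to $g_1$. Put $d_0=G_1v/\|v\|^2$.

On the line through $x_1$ in the direction $d_0$, $\phi$ is a strictly convex polynomial with its minimum at $x_1$. So there is a point $x_0=x_1-\alpha d_0$, with $\alpha>0$, at which $\nabla\phi(x_0)^Td_0=-\|d_0\|^2$. Set

$$f(x)=\phi(x)-\psi(x)\big(d_0+\nabla\phi(x_0)\big)^T(x-x_0).$$

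Here $\psi$ is a smooth cutoff equal to one near $x_0$. Its support is so small that $f$ and $\phi$ both exceed $\phi(x_1)$ on it.

Then $\nabla f(x_0)=-d_0$, and $f=\phi$ on the first search line. The first step therefore ends at $x_1$. There $\beta_1=G_1/\|d_0\|^2$, so the next direction is $-g_1+v=d_1$. All later steps are those for $\phi$, and (2.1) holds by Markov's inequality. The pair $(x_1,d_1)$ depends continuously on the starting point at $x_0$, which gives the open set for $f_1$. □

Thus the exponent $2p/(p-2)$ in Theorem 2.8 cannot be improved, and the rank $n-1$ cannot be replaced by $n-2$. We have not determined whether the term $\sigma\kappa$ in (2.14) is attained, or whether the exponent $2/3$ is attained when $d_0=-g_0$.
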